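# Shallow Forests and the Optimal Number of Mistakes on Weighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online prediction of binary labels on the $n$ nodes of a weighted graph. Cesa-Bianchi, Gentile, Vitale and Zappella determined the optimal number of mistakes up to a factor $\log n$, in terms of the expected cutsize $K$ of a random spanning tree. We replace this factor by an additive error. Let $L$ be the exact minimax number of mistakes of deterministic learners for cutsize $K$ on the given graph. We give a deterministic polynomial-time algorithm that makes at most $L+O(\sqrt{L\mathcal E}+\mathcal E)$ mistakes, where $\mathcal E=O(K\log\log n+\log n)$. A randomized version satisfies half this bound in expectation. Both are optimal up to a factor $1+o(1)$ whenever $L/\mathcal E\to\infty$. The result holds on every connected graph and extends to cutsizes defined by arbitrary edge costs.

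## 1 Introduction

Many classification tasks come with a weighted graph whose nodes are the items to be classified and whose edges record which items are alike. In the online form of the task, the graph is known from the start, an adversary chooses the order of the nodes, and each label must be guessed before it is disclosed. Mistake bounds are usually stated in terms of a cutsize, the total cost of the edges whose endpoints disagree.

Cesa-Bianchi, Gentile, Vitale and Zappella [6] took as cutsize the expected number of disagreeing edges in a random spanning tree. They proved that an adversary with budget $K\le n$ forces $K/2$ expected mistakes on every graph. They also proved that their algorithm WTA makes $O(K\log n)$ expected mistakes, under polynomial restrictions on the resistances and on the weight of the cut. For $K\le\sqrt n$, the first bound has the right order on a clique and the second on a line, so further progress must depend on the graph. They asked whether the gap can be narrowed, and raised the weighted cutsize as an alternative parameter.

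We compare our algorithm directly with the exact optimum $L$ for the given graph and budget. For arbitrary edge costs, it makes at most
$$L+O\bigl(\sqrt{L\mathcal E}+\mathcal E\bigr)\quad\text{mistakes, where}\quad \mathcal E=v\log\log n+\log n .$$
Here $v$ is the VC dimension of the labelings within the budget, which is at most $4K+1$ for the cutsize of [6]. The optimum always lies between $v$ and $v\log(n+1)$. As soon as it is much larger than $\mathcal E$, the algorithm attains it with leading constant one. The algorithm does not need to know the budget.

The starting point is that a forest of depth $h$ can be predicted with about $\log h$ mistakes per disagreeing edge. We therefore look for a distribution over shallow forests that has few such edges on average. By duality, it suffices to find a short and shallow tree for each metric on the nodes, and we build one from a layer per distance scale. The main step shows that the adversary can force almost every mistake this tree pays for. We construct a single Lipschitz function with slope close to one along most of the layers, and hide a binary search wherever a level set crosses a layer.

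Section 2 reviews earlier work and Section 3 proves the lower bound. Section 4 builds the trees. Section 5 gives the prediction algorithm and the main theorem. Section 6 discusses running time and Section 7 lists open questions. The proofs for Sections 4 and 5 are in Appendix A.

### 1.1 Preliminaries and Notation

Let $G=(V,E)$ be a connected graph with $n$ nodes and edge costs $c_e>0$. For a labeling $y\in\{-1,+1\}^V$, a *$\phi$-edge* is an edge whose endpoints disagree. The *cutsize* $\Phi(y)$ is the total cost of the $\phi$-edges. For a forest $F$ on $V$, we write $\Phi_F(y)$ for its number of $\phi$-edges.

Two choices of costs are of particular interest on a graph with weights $w_e$. Taking $c_e=w_e$ gives the weighted cutsize. Taking $c_e=\Pr(e\in T)$, where the spanning tree $T$ is drawn with probability proportional to the product of its weights, gives the cutsize $\Phi(y)=\mathbb E\,\Phi_T(y)$ of [6].

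The adversary fixes $y$ and presents each node once, in an order that may depend on past predictions. A randomized learner may toss fresh coins at each step.

The *Littlestone dimension* of a class of labelings is the largest number of mistakes that can be forced on every deterministic learner with a labeling from the class [18]. Equivalently, it is the largest depth of a complete binary tree of node queries all of whose branches are realized by the class. We call it the *dimension* for short. Let $L(K)$ be the dimension of $\{y:\Phi(y)\le K\}$, let $v(K)$ be its VC dimension, and put
$$\mathcal E(K)=v(K)\log\log n+\log n .$$
Following a random branch forces $L(K)/2$ expected mistakes on every randomized learner [3]. Halving and Sauer's lemma give $1\le v(K)\le L(K)\le v(K)\log(n+1)$.

Two facts follow by playing adversarial strategies one after another.

* **Product rule.** The product of classes on disjoint node sets has dimension at least the sum of their dimensions.
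* **Search rule.** Let $\mathcal F_1,\dots,\mathcal F_{2^B}$ have dimension at least $g$. Suppose that for each $i<2^B$ some node is labeled $+1$ throughout $\mathcal F_1,\dots,\mathcal F_i$ and $-1$ throughout the other classes. Then the union has dimension at least $B+g$.

Logarithms are binary unless written $\ln$. All implied constants are absolute. We assume that $n$ exceeds a suitable absolute constant, since otherwise the main theorem is trivial.

## 2 Related Work

Bounds of order cutsize times $\log n$ on unweighted graphs are due to Herbster, Lever and Pontil [15] and to Fakcharoenphol and Kijsirikul [8]. Cesa-Bianchi, Gentile and Vitale [5] brought random spanning trees to the problem, and gave an algorithm that is optimal up to a constant factor on unweighted trees. The Shazoo algorithm [21] is optimal up to logarithmic factors on weighted trees. The bounds of [13, 14] exploit cluster structure. So does the algorithm of Herbster, Pasteris and Ghosh [16], which also matches [5] on trees. The recent construction of strong thin trees [19] can replace the random tree of [6] by a fixed one, but this leaves the factor $\log n$ in place. None of these papers identifies the leading constant on general graphs.

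For arbitrary classes, exactly optimal learners are known, both deterministic [18] and randomized [10]. They evaluate the game recursively, which does not give a polynomial-time algorithm for our exponentially large class.

Several of our tools come from elsewhere. Dinitz, Elkin and Solomon [7] found the worst-case tradeoff between the depth and the length of spanning trees of a metric. We need a bound for each individual metric instead. Passing from short trees to distributions of low congestion follows Räcke [20], and our packing procedure is that of Garg and Könemann [11]. Charging the failure of straightness at each scale to a loss of length goes back to Jones [17]. Perturbing a Lipschitz map so that it nearly preserves length appears in work of Bate and Takáč [2]. Prediction with an Ising prior is discussed in [12, 16], and halving the mistake bound by randomization is standard for expert advice [4].

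We use one result without proof [1, 9]. For every pseudometric $d$ on $n$ points and every $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ that separates any two points $x,x'$ with probability $O(\log n)\,d(x,x')/\Delta$.

## 3 A Multiscale Lower Bound

In this section and the next we fix $K>0$ and divide all costs by $K$. The budget is then $1$, and we write $L,v,\mathcal E$ for the corresponding quantities. A pseudometric $d$ on $V$ is *admissible* if $d\le1$ and $\sum_{e\in E}c_e\,d(e)\le1$.

A *link* is any pair of nodes, adjacent in $G$ or not. The paths, trees and forests of these two sections are made of links, and $d(\cdot)$ also denotes their total length.

Fix an integer $k$ with $20\le k\le\sqrt{\log n}$. The relative accuracy will be $O(1/k)$. Set
$$a=\lceil\log^2n\rceil,\qquad b=a^k,\qquad B=\lfloor(k-10)\log a\rfloor,\qquad J=\lceil\log_b n^2\rceil,$$
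$$r_j=b^{\,j-J},\qquad \Delta_j=r_{j+1}/a^4,\qquad I=[0,1/a].$$
Sums over $j$ range over $0\le j<J$. Since $Jk\le J\log b\le3\log n$, we have
$$JB\le3\log n\qquad\text{and}\qquad (J\log n)/a\le 3/k. \tag{1}$$

The next theorem says that well-separated crossings of the level sets of a Lipschitz function are worth about $B$ mistakes each, and that these gains add up over the scales.

**Theorem 1.** *Let $d$ be admissible and let $f:V\to I$ be $1$-Lipschitz. For each $j$, let $X_j\subseteq V$ be covered by at most $S_j/\Delta_j$ paths of total length at most $S_j$. Let $N_j(t)$ be the largest size of a subset of $\{x\in X_j:|f(x)-t|\le5r_j\}$ whose pairwise distances all exceed $\Delta_j$. Then*
$$B\sum_j\int_IN_j(t)\,dt\;\le\;\bigl(1+O(1/k)\bigr)L+O(k\log n)+O(B/a)\sum_jS_j .$$

**Proof.** *Cells.* Draw a random partition as in Section 2 for each $\Delta_j$. Let $\mathcal P_j$ be the common refinement of those with index at least $j$. Its parts, called *cells*, have diameter at most $\Delta_j$. By summing a geometric series, it separates $x$ and $x'$ with probability $O(\log n)\,d(x,x')/\Delta_j$. Let $\mathcal P_{-1}$ consist of singletons. The *children* of $C\in\mathcal P_j$ are the cells of $\mathcal P_{j-1}$ inside it. Cells of different levels are regarded as distinct.

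Put $s_j=\Delta_j/a$, so that $2s_{j-1}\le r_j\le s_j$. For $t\in I$, let $y^t$ be $+1$ where $f>t$ and $-1$ elsewhere. For $C\in\mathcal P_j$ with $j\ge0$, define two costs:

* $\gamma(C,t)$ is the total cost of the $\phi$-edges of $y^t$ that join different children of $C$.
* $\partial(C,t)$ is the total cost of the edges $(x,x')$ with $x\in C$, $x'\notin C$ and $|f(x)-t|\le2s_j$.

Admissibility gives $\int_I\Phi(y^t)\,dt\le1$, and this bounds the integral of the sum of all the $\gamma(C,t)$. An edge $e$ separated by $\mathcal P_j$ contributes at most $8s_jc_e$ to $\int_I\sum_{C\in\mathcal P_j}\partial(C,t)\,dt$. Hence, by (1),
$$\mathbb E\int_I\sum_j\sum_{C\in\mathcal P_j}\bigl(\gamma(C,t)+\partial(C,t)\bigr)dt\le1+O\Bigl(\frac{J\log n}{a}\Bigr)=1+O(1/k). \tag{2}$$

*Gains and costs.* We define an integer gain $g(C,t)$ and a cost $u(C,t)$ recursively. At level $-1$, put $g=u=\partial=0$. For $C\in\mathcal P_j$ with $j\ge0$, summing over its children $C'$, put
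$$g'(C,t)=\sum_{C'}g(C',t),\qquad u'(C,t)=\gamma(C,t)+\sum_{C'}u(C',t).$$
Call $C$ *active* at $t$ if some $x\in C\cap X_j$ has $|f(x)-t|\le5r_j$. Call it *heavy* at $t$ if $u'(C,t)+\partial(C,t)>1/k$.

Divide the nonnegative reals into bins: first $[0,n^{-2}]$, then consecutive intervals whose endpoints have ratio $1+1/a$. Split the thresholds $t$ at which $C$ is active and not heavy into *groups*, according to $\lfloor t/s_j\rfloor$, the bin of $g'(C,t)$ and the bin of $u'(C,t)$. A group is *large* if its measure is at least $48\cdot2^Br_j$.

If $t$ lies in a large group $\Theta$, say that $C$ is *searched* at $t$, and set
$$g(C,t)=B+\min_{\Theta}g'(C,\cdot),\qquad u(C,t)=\partial(C,t)+\max_\Theta u'(C,\cdot).$$
Otherwise set $g=g'$ and $u=u'+\partial$. All these functions of $t$ are step functions with finitely many steps.

*Realizing the gains.* We prove two claims by induction on $j$.

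**(a)** There is a nonempty class $\mathcal F(C,t)$ of labelings of $C$ with dimension at least $g(C,t)$. Its members have cutsize at most $u(C,t)-\partial(C,t)$ inside $C$. They agree with $y^t$ wherever $|f-t|>2s_j$, and everywhere if $j=-1$.

**(b)** If $C$ is searched at $t$, there is a class of labelings of $V$ with dimension at least $2g(C,t)$. Its members equal $+1$ outside $C$ and have cutsize at most $2u(C,t)$.

At level $-1$, take the restriction of $y^t$. For $j\ge0$, let $\mathcal F'(C,t)$ be the product of the classes $\mathcal F(C',t)$ of the children. It has dimension at least $g'(C,t)$, so in particular $g'\le n$. Its members agree with $y^t$ wherever $|f-t|>r_j$.

Consider a $\phi$-edge of such a member between two children. Either it is a $\phi$-edge of $y^t$, and is counted in $\gamma(C,t)$, or one of its endpoints deviates from $y^t$, and it is counted in $\partial(C',t)$ for the child containing that endpoint. So the cutsize inside $C$ is at most $u'(C,t)$. This proves (a) when $C$ is not searched.

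Now let $t$ lie in a large group $\Theta$. A maximal subset of $\Theta$ with gaps greater than $6r_j$ has at least $4\cdot2^B$ points, because intervals of length $12r_j$ around its points cover $\Theta$. Name the first $4\cdot 2^B$ of them $t_1<\tau_1<t_2<\tau_2<\cdots$. Since $C$ is active at $\tau_i$, for each $i<2^{B+1}$ it contains a node $x_i$ with
$$t_i+r_j<f(x_i)<t_{i+1}-r_j .$$
Let $\mathcal A_1$ be the union of the classes $\mathcal F'(C,t_i)$ over $i\le2^B$, and let $\mathcal A_2$ be their union over $2^B<i\le2^{B+1}$. By the search rule, both have dimension at least $g(C,t)$. Since $|t_i-t|<s_j$, their members agree with $y^t$ wherever $|f-t|>2s_j$. Taking $\mathcal F(C,t)=\mathcal A_1$ proves (a).

For (b), label $C$ by the pointwise product of a member of $\mathcal A_1$ and a member of $\mathcal A_2$. The first class is constant on $\{f>\tau_{2^B}\}$ and the second on $\{f\le\tau_{2^B}\}$, so the product rule gives dimension at least $2g(C,t)$. Cutsize is subadditive under pointwise products, so the cutsize inside $C$ is at most $2\max_\Theta u'$. The label $-1$ occurs only where $|f-t|\le2s_j$, so the $\phi$-edges leaving $C$ cost at most $\partial(C,t)$. This proves (b).

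*Respecting the budget.* Let $g_j(t)$ and $u_j(t)$ be the sums of $g(C,t)$ and $u(C,t)$ over $C\in\mathcal P_j$. Fix $t$, and consider the searched cells that have no searched ancestor. They are disjoint, their gains sum to $g_{J-1}(t)$, and their costs sum to at most $u_{J-1}(t)$. Each has cost at most $(1+1/a)/k+n^{-2}\le2/k$.

Pack these cells greedily into batches with $\sum2u\le1$. Every batch but the last has $\sum2u>1-4/k$. By (b) and the product rule, every batch has $\sum2g\le L$. Therefore
$$g_{J-1}(t)\le\frac L2+\frac{L\,u_{J-1}(t)}{1-4/k}. \tag{3}$$

*Averaging.* The choice of bins gives
$$u_j(t)\le(1+1/a)\Bigl(u_{j-1}(t)+\sum_{C\in\mathcal P_j}\bigl(\gamma(C,t)+\partial(C,t)\bigr)\Bigr)+\frac1n .$$
By (1) and (2), $\mathbb E\int_Iu_j\le1+O(1/k)$ for every $j$. Since $I$ has length $1/a$, (3) yields
$$\mathbb E\int_Ig_{J-1}\le\bigl(1+O(1/k)\bigr)L. \tag{4}$$

Let $\sigma_j(t)$ be the number of cells of $\mathcal P_j$ searched at $t$. The choice of bins also gives $g_j\ge(1-1/a)g_{j-1}+B\sigma_j$, and hence
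$$g_{J-1}\ge(1-J/a)\,B\sum_j\sigma_j. \tag{5}$$

At least $N_j(t)$ cells of $\mathcal P_j$ are active at $t$, and at most $k\,u_j(t)$ are heavy. It remains to account for the groups that are not large. The thresholds at which a cell is active lie in an interval of length $2\Delta_j$, so the cell has $O(a)\cdot O(a\log n)^2=O(a^4)$ groups. The covering of $X_j$ by paths shows that the expected number of cells meeting $X_j$ is $O(S_j\log n/\Delta_j)$. Since $2^Br_j\le\Delta_j/a^6$, the groups that are not large have expected total measure $O(S_j/a)$. Thus
$$\mathbb E\int_I\sigma_j\ge\int_IN_j-O(k)-O(S_j/a).$$
Combining this with (4), (5) and (1) proves the theorem. ∎

## 4 The Shallow Tree Construction

Given an admissible $d$, we build a rooted tree $T_d$ on $V$ of depth at most
$$h=Jab+1 .$$
Let $M$ be a minimum spanning tree of $(V,d)$. A *$j$-component* is a component of the forest formed by the links of $M$ of length at most $r_j$. Any two nodes at distance at most $r_j$ lie in the same $j$-component. *Tree distance* means the length of the connecting path in the forest under discussion, and is infinite between different trees.

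Stage $j$ starts from a forest $F_j$ on a node set $U_j$ that satisfies the following invariant.

> The forest $F_j$ consists of one tree inside each $j$-component. Its links have length at most $4r_j$. Every node of a $j$-component is within distance $2r_j$ of a node of that component's tree.

Initially $U_0=V$, and $F_0$ consists of the links of $M$ of length at most $r_0$. For $j=0,\dots,J-1$, put $R=r_{j+1}$ and perform these steps.

1. **Join.** For each link of $M$ with length in $(r_j,R]$, move each endpoint to the nearest node of the tree of its $j$-component, and add the resulting link to $F_j$. Call the new forest $F_j'$, and let $S_j=d(F_j')$.
2. **Prune.** Choose a maximal set of *terminals* in $F_j'$ with pairwise tree distances greater than $R$. Obtain $H$ from a copy of $F'_j$ by repeatedly deleting leaves that are not terminals.
3. **Shorten.** Call a path of $H$ *bare* if its interior nodes are nonterminals of degree two. Suppose that nodes $x,x'$ of $H$ have $d(x,x')\le R$, and that the path between them contains a bare subpath $P$ with $d(P)\ge2d(x,x')+r_j$. Then delete the links and interior nodes of $P$, add the link $(x,x')$, and again delete nonterminal leaves until none remains. Repeat while possible.
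4. **Straighten.** Let $U_{j+1}$ consist of the terminals, the nodes of degree at least three in $H$, and a maximal set of nodes with pairwise tree distances greater than $R$ in $H$. These nodes split $H$ into paths, called *segments*. Obtain $F_{j+1}$ by replacing each segment with one link between its ends.
5. **Assign parents.** Root each tree of $F_j'$ at a terminal. Choose the residue modulo $ab$ that occurs least often among the depths of its nonroot nodes. A node of $U_j\setminus U_{j+1}$ whose depth has this residue takes a terminal within distance $R$ as its parent in $T_d$. Every other node of $U_j\setminus U_{j+1}$ keeps its parent from $F'_j$.

Finally, one node of $U_J$ becomes the root of $T_d$ and the parent of the other nodes of $U_J$.

### 4.1 Analysis of the Construction

The length of $T_d$ is essentially the sum of the lengths $S_j$ of its layers.

**Lemma 2.** *The construction takes polynomial time. The tree $T_d$ has depth at most $h$, and*
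$$d(T_d)\le(1+6/a)\sum_jS_j+O\bigl(d(M)+1\bigr).$$

The next lemma shows that nearly the same sum is available to the adversary.

**Lemma 3.** *Let $X_j$ be the set of nodes on the segments of stage $j$. Then $X_j$ and $S_j$ satisfy the covering hypothesis of Theorem 1, and there is a $1$-Lipschitz $f:V\to I$ with*
$$\sum_j\int_IN_j(t)\,dt\ge\bigl(1-O(J/a)\bigr)\sum_jS_j-O\bigl(d(M)\bigr).$$

Both error terms are controlled by the VC dimension, through a variant of the averaging argument in [6, Theorem 1].

**Lemma 4.** *For every admissible $d$, we have $d(M)\le6v$.*

Together with Theorem 1, these lemmas compare the tree with the optimal number of mistakes.

**Theorem 5.** *For every admissible $d$,*
$$\bigl(d(T_d)+1\bigr)\log(2kh)\le\bigl(1+O(1/k)\bigr)L+O(k\mathcal E).$$

## 5 Predicting an Arbitrary Weighted Graph

We return to the original costs and describe the Shallow Forest Algorithm (SFA).

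**Packing.** Fix $K>0$ and $k$. Let $\mathcal R=E\cup\{\star\}$, where the extra element $\star$ accounts for roots. Start with $\omega_i=1$ and $Z_i=0$ for all $i\in\mathcal R$. Repeat the following round until $\max_iZ_i\ge k^2\ln|\mathcal R|$.

1. Let $\pi_i=\omega_i/\sum_{i'}\omega_{i'}$. Give each edge $e$ the length $K\pi_e/c_e$, and let $d$ be the shortest-path distance truncated at $1$. This $d$ is admissible for the costs $c_e/K$.
2. Build $T_d$ and delete its links of length $1$. This leaves a rooted forest $F$ of depth at most $h$. Route each link of $F$ along a shortest path of $G$.
3. Let $A_e$ be $K/c_e$ times the number of routes through $e$, and let $A_\star$ be the number of roots of $F$. Store $F$ with weight $\alpha=1/\max_iA_i$.
4. For each $i$, add $\alpha A_i$ to $Z_i$ and multiply $\omega_i$ by $1+\alpha A_i/k$.

**Lemma 6.** *The packing stops after $O(|E|k^2\log n)$ rounds. Let $\rho=\max_iZ_i/\sum\alpha$, and draw a stored forest $F$ with probability proportional to its weight. Then $F$ has at most $\rho$ roots in expectation, and $\mathbb E\,\Phi_F(y)\le\rho\,\Phi(y)/K$ for every labeling $y$. Moreover,*
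$$\rho\log(2kh)\le\bigl(1+O(1/k)\bigr)L(K)+O\bigl(k\,\mathcal E(K)\bigr).$$

**The prior.** Each stored forest $F$ defines a distribution $Q_F$ over labelings. Roots receive independent uniform labels, and every other node independently disagrees with its parent with probability $1/(kh)$. SFA runs the packing for every allowed $k$ and every budget in
$$\mathcal K=\{\,i\,c_e/n:\ e\in E,\ i=n,n+1,\dots,n|E|\,\}.$$
Its prior $Q$ is the uniform mixture of all the resulting $Q_F$ and of the uniform distribution on the two constant labelings.

**Prediction.** SFA keeps a set $Y$ of recorded nodes, initially empty. Let $q$ be the probability under $Q$ that the presented node has label $+1$, given the labels on $Y$. The deterministic version predicts $+1$ if and only if $q\ge\frac12$. The randomized version predicts $+1$ with probability $\frac12+\frac14\log\frac q{1-q}$, clipped to $[0,1]$. Both versions record the node if and only if its true label had conditional probability below $\frac45$.

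Our main result is the following.

**Theorem 7.** *Let $G$ be any connected graph with positive edge costs, and let $\Phi(y)\le K$. Write $L=L(K)$ and $\mathcal E=\mathcal E(K)$. SFA runs in polynomial time without knowing $K$. For every order of presentation, the number $m$ of mistakes of its deterministic version satisfies*
$$m\le L+O\bigl(\sqrt{L\mathcal E}+\mathcal E\bigr).$$
*Its randomized version satisfies*
$$\mathbb E\,m\le\tfrac12L+O\bigl(\sqrt{L\mathcal E}+\mathcal E\bigr).$$

No deterministic learner can guarantee fewer than $L$ mistakes, and no randomized learner fewer than $L/2$, whatever its running time. Both versions are thus within a factor $1+O(\sqrt{\mathcal E/L})$ of optimal when $L\ge\mathcal E$. The theorem applies in particular to the weighted cutsize. For the cutsize of [6] it reads as follows.

**Corollary 8.** *Let $\Phi(y)=\mathbb E\,\Phi_T(y)$ on any connected weighted graph. Then $v(K)\le4K+1$. Consequently, for all $\varepsilon\in(0,1]$ simultaneously and all $y$ with $\mathbb E\,\Phi_T(y)\le K$, deterministic SFA satisfies*
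$$m\le(1+\varepsilon)L(K)+O\Bigl(\frac{K\log\log n+\log n}{\varepsilon}\Bigr).$$
*Randomized SFA satisfies half this bound in expectation.*

Since $L(K)\le(4K+1)\log(n+1)$, for $K\ge1$ this contains the $O(K\log n)$ bound of [6], without randomization or restrictions on the weights.

As an example, take a grid with $p$ rows and $n/p$ columns, and let $p\le K\le\sqrt n$. A change of label between consecutive columns costs at most $p$. Hiding one change in each of $\lfloor K/p\rfloor$ blocks of columns gives $L(K)=\Omega((K/p)\log n)$. So SFA is within a factor $1+o(1)$ of optimal whenever $p=o(K)$ and $p=o(\log n/\log\log n)$, whereas the two bounds of [6] are a factor $\log n$ apart.

The packing also estimates the value of the game.

**Corollary 9.** *Given $G$, the costs and $K>0$, one can compute in polynomial time a number between $L$ and $L+O(\sqrt{L\mathcal E}+\mathcal E)$.*

## 6 Implementation

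We measure time in arithmetic operations. SFA runs $O(n|E|^2\sqrt{\log n})$ packings, each with $O(|E|\log^2n)$ rounds. Its prior therefore has polynomially many components. The probability of a partial labeling under one $Q_F$ is computed in $O(n)$ operations by passing messages from the leaves to the roots. Hence both preprocessing and prediction take polynomial time.

Prediction is much faster when $K$ and $k$ are chosen in advance. Draw one forest $F$ as in Lemma 6, independently of $y$, and use $Q=Q_F$. Taking expectations in inequality (11) of the appendix bounds the expected number of mistakes by $(1+O(1/k))L+O(k\mathcal E)$, and by half of this with randomized predictions.

In this version each node stores the product of its children's messages. Messages are positive, so one factor can be replaced by a division and a multiplication. A prediction or update then touches only one path to a root. After preprocessing, this takes $O(n)$ memory and $O(h)=(\log n)^{O(k)}$ operations per step.

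## 7 Conclusions and Open Questions

We have shown that the optimal number of mistakes on any weighted graph can be estimated and attained in polynomial time up to a factor $1+o(1)$, provided it is much larger than $v\log\log n+\log n$. Below this threshold, Theorem 7 gives only $O(v\log\log n+\log n)$ mistakes and does not determine the leading constant. We do not know whether $\mathcal E$ can be replaced by $v$.

The result is asymptotic, and our preprocessing is far more expensive than drawing a random spanning tree. It would be useful to sample suitable shallow forests directly, in nearly linear time.

## Appendix A

Here we prove the statements of Sections 4 and 5, in order.

**Proof of Lemma 2.** We first check the invariant. The links of $M$ used in Step 1 join the $j$-components into $(j+1)$-components without cycles. So $F_j'$ has one tree in each $(j+1)$-component. A link of $M$ of length $\lambda\in(r_j,R]$ yields a link of length at most $\lambda+4r_j\le\min\{5\lambda,2R\}$.

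A move in Step 3 closes a cycle and removes a bare arc of it. Each tree therefore remains a tree and keeps its terminals. The move reduces the length by at least $d(x,x')+r_j$. Since $S_j\le2nR$, there are at most $2nb\le2n^2$ moves, and the construction takes polynomial time.

All links of $H$ have length at most $2R$, and every node of a segment is within tree distance $R$ of one of its ends. So segments have length at most $4R$. Every node of a $(j+1)$-component is within distance $2r_j+R\le2R$ of one of its terminals. This proves the invariant for $j+1$.

Next we count segments. If a tree of length $\lambda$ contains at least two nodes with pairwise tree distances greater than $R$, then it contains at most $2\lambda/R$ such nodes. Indeed, viewing links as intervals, the balls of radius $R/2$ around these nodes are disjoint and each has length at least $R/2$.

A tree of $F'_j$ with one terminal is pruned to a point. A tree with more terminals has length $\lambda>R$, and each of the three sets in Step 4 has at most $2\lambda/R$ nodes in it. For the second set, this holds because nodes of degree at least three are fewer than leaves, and all leaves are terminals. Hence
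$$\text{stage } j\text{ has at most }6S_j/R\text{ segments.} \tag{6}$$

Let $M_j$ be the total length of the links of $M$ with length in $(r_j,r_{j+1}]$. Let $D_j=S_j-d(F_{j+1})\ge0$ be the length lost in stage $j$. Since $S_j\le d(F_j)+5M_j$, telescoping gives
$$\sum_jD_j\le5\,d(M)\qquad\text{and}\qquad S_j\le5\,d(M). \tag{7}$$

Following parents from a node of $U_j$, we reach $U_{j+1}$ within $ab$ steps. So $T_d$ is a tree of depth at most $h$.

Let $\nu_j$ be the number of links of $F'_j$. The parent links assigned in stage $j$ have total length at most $S_j+R\nu_j/(ab)=S_j+\nu_jr_j/a$. We have $\nu_0r_0\le1$, and (6) gives $\nu_jr_j\le6S_{j-1}+M_j$ for $j\ge1$. Finally, $r_J=1$, so $F_J$ is a single tree and the links inside $U_J$ have total length at most $|U_J|-1\le6S_{J-1}$. Summing and using (7) completes the proof. ∎

**Proof of Lemma 3.** The segments cover $X_j$ and have total length at most $S_j$. The covering hypothesis therefore follows from (6).

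Put $\Lambda_j=1-j/a$ and $f_J=0$. For $j=J-1,\dots,0$ we construct a $\Lambda_j$-Lipschitz function $f_j$, and then take $f=f_0$.

Fix $j$. Let $R=r_{j+1}$, $\mu=R/a^2$ and $\ell=R/a^3$, and let $H$ be the forest at the end of Step 3. Subpaths of segments are bare, so the stopping rule of that step gives the following property.

> $(*)$ If $x,x'$ are nodes of $H$ with $d(x,x')\le R$, then they lie in the same tree. Every subpath of the path between them that lies in one segment has length less than $2d(x,x')+r_j$.

Call a link of $H$ *old* if it belongs to $F_j$, and *new* otherwise. Old links have length at most $4r_j\le\ell$. New links have total length at most $5M_j+D_j$, because each move of Step 3 reduces the total length by more than the length of the link it adds.

*The function.* Cut each segment $\Sigma$ greedily into consecutive *pieces*, each of which has length at most $\ell$ or is a single new link. Any two consecutive pieces have total length greater than $\ell$, so there are at most $1+2d(\Sigma)/\ell$ pieces. The ends of pieces are *joints*. Choose a maximal set of joints with pairwise tree distances greater than $\mu$, and call them *markers*. Define, for all $x\in V$,
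$$f_j(x)=\min\Bigl\{f_{j+1}(x)+2\mu,\ \min_{z\text{ marker}}\bigl(f_{j+1}(z)+\Lambda_j\,d(x,z)\bigr)\Bigr\}.$$
This function is $\Lambda_j$-Lipschitz, equals $f_{j+1}$ on markers, and satisfies $0\le f_j-f_{j+1}\le2\mu$. Summing over the stages shows that $f$ and all the $f_j$ take values in $I$, and that
$$0\le f-f_j\le r_j. \tag{8}$$

Every joint $x$ is within distance $\mu$ of a marker, so the minimum defining $f_j(x)$ is attained at some marker $z(x)$. Since $f_{j+1}$ is $(\Lambda_j-1/a)$-Lipschitz, we get $2\mu\ge f_j(x)-f_{j+1}(x)\ge d(x,z(x))/a$. Thus
$$f_j(x)-f_j(z(x))=\Lambda_j\,d(x,z(x))\qquad\text{and}\qquad d(x,z(x))\le2a\mu. \tag{9}$$

*Variation along a segment.* For a path $P$, let $\delta(P)$ be the absolute difference of the values of $f_j$ at its ends, so that $\delta(P)\le d(P)$. Let $\operatorname{ex}(P)$ be $d(P)$ minus the distance between its ends. By the triangle inequality, subpaths of $\Sigma$ that share no links have total excess at most $\operatorname{ex}(\Sigma)$.

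Call a joint of $\Sigma$ *inner* if its tree distance from both ends of $\Sigma$ is at least $5a\mu$. For an inner joint $x$, (9) and $(*)$ show that $z(x)$ lies on $\Sigma$. The subpath $P_x$ between $x$ and $z(x)$ is a union of pieces. By (9),
$$\sum_{\text{pieces }P\subseteq P_x}\bigl(d(P)-\delta(P)\bigr)\le d(P_x)-\Lambda_j\,d(x,z(x))\le\operatorname{ex}(P_x)+\frac Ja\,d(P_x).$$

Call a piece *covered* if it lies in some $P_x$. Take a minimal subfamily of the $P_x$ that contains all covered pieces, and order it along $\Sigma$. By minimality, its odd-numbered members share no links, and neither do its even-numbered members. Hence the sum of $d(P)-\delta(P)$ over the covered pieces is at most $2\operatorname{ex}(\Sigma)+2(J/a)\,d(\Sigma)$.

The uncovered pieces are of three kinds.

* Pieces longer than $\ell$ are new links.
* The remaining pieces with an end that is not inner have total length at most $2(5a\mu+\ell)$.
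* All other uncovered pieces have length at most $\ell$ and two inner ends. Let $P$ and $P'$ be two of them, and let $x$ be the end of $P$ facing $P'$. Since $P_x$ covers neither piece, the marker $z(x)$ lies on the subpath joining them. As $\Sigma$ contains at most $1+d(\Sigma)/\mu$ markers, these pieces have total length at most $2\ell+d(\Sigma)/a$.

Now sum over the segments. We have $d(H)\le S_j$ and $d(H)-\sum_\Sigma\operatorname{ex}(\Sigma)=S_j-D_j$, so $\sum_\Sigma\operatorname{ex}(\Sigma)\le D_j$. By (6), the losses of $O(a\mu)$ per segment total $O(S_j/a)$. Therefore
$$\sum_{\text{pieces }P}\delta(P)\ge\bigl(1-O(J/a)\bigr)S_j-O(D_j+M_j). \tag{10}$$

*Separated crossings.* Say that a piece $P$ *serves* $t$ if two conditions hold: $t$ lies between the values of $f_j$ at the ends of some old link of $P$, and $t$ differs by at least $3\Delta_j$ from the values of $f_j$ at both ends of $P$. The thresholds served by $P$ lie in $I$. Their measure is at least $\delta(P)-6\Delta_j$ minus the length of the new links of $P$.

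If $P$ serves $t$, let $x_P$ be an end of such an old link. Then $|f_j(x_P)-t|\le4r_j$, so $|f(x_P)-t|\le5r_j$ by (8). The tree distance from $x_P$ to either end of $P$ is at least $3\Delta_j-4r_j\ge2\Delta_j+r_j$.

Suppose that another piece $P'$ also serves $t$. Any path in $H$ from $x_P$ to $x_{P'}$ leaves $P$ through one of its ends, so $(*)$ forces $d(x_P,x_{P'})>\Delta_j$. Hence $N_j(t)$ is at least the number of pieces that serve $t$.

There are $O(S_j/\ell)$ pieces and $\Delta_j=\ell/a$. So (10) gives
$$\int_IN_j\ge\bigl(1-O(J/a)\bigr)S_j-O(D_j+M_j).$$
Summing over $j$ and applying (7) completes the proof. ∎

**Proof of Lemma 4.** For $\theta\in(0,1)$, join all pairs of nodes at distance at most $\theta$, and let $n_\theta$ be the number of components. Let $c_\theta$ be the total cost of the edges $e$ of $G$ with $d(e)>\theta$. Then $d(M)=\int_0^1(n_\theta-1)\,d\theta$, and admissibility gives $\int_0^1c_\theta\,d\theta\le1$.

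Suppose that $n_\theta\ge v+1$. The $v+1$ components with the cheapest boundaries have total boundary cost at most $2c_\theta(v+1)/n_\theta$. Give each of them an arbitrary constant label, and label all other nodes $+1$. These labelings shatter $v+1$ nodes, so that cost must exceed $1$.

In all cases, therefore, $n_\theta\le(v+1)(1+2c_\theta)$. Integrating gives $d(M)\le3(v+1)\le6v$. ∎

**Proof of Theorem 5.** Apply Theorem 1 to the function of Lemma 3. Using (1) and Lemma 4, we obtain
$$B\sum_jS_j\le\bigl(1+O(1/k)\bigr)L+O(k\log n+Bv).$$
Since $B=O(k\log\log n)$, the last term is $O(k\mathcal E)$. By Lemmas 2 and 4, a bound of the same form holds for $B\,(d(T_d)+1)$. Finally, $2kh\le a^2b$ and $B\ge(k-11)\log a$, so $\log(2kh)\le(1+O(1/k))B$. ∎

**Proof of Lemma 6.** Each round increases some $Z_i$ by $1$, which bounds the number of rounds.

For the random forest, $\mathbb E\,A_i=Z_i/\sum\alpha\le\rho$ for every $i$. Taking $i=\star$ bounds the expected number of roots. If a link of $F$ has disagreeing endpoints, its route contains a $\phi$-edge of $G$. So $\Phi_F(y)$ is at most the sum of $c_eA_e/K$ over the $\phi$-edges $e$, and $\mathbb E\,\Phi_F(y)\le\rho\,\Phi(y)/K$.

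Let $\rho_0$ be the largest value of $d(T_d)+1$ over all rounds. In each round $\sum_{e}\pi_eA_e=d(F)$, and $A_\star-1$ is the total length of the deleted links. Hence $\sum_i\pi_iA_i\le\rho_0$, and the round multiplies $\sum_i\omega_i$ by at most $\exp(\alpha\rho_0/k)$.

Let $Z$ be the final value of $\max_iZ_i$. Since $1+x/k\ge(1+1/k)^x$ for $x\in[0,1]$,
$$(1+1/k)^Z\le\sum_i\omega_i\le|\mathcal R|\exp\Bigl(\frac{\rho_0}k\sum\alpha\Bigr).$$
Now $\ln|\mathcal R|\le Z/k^2$ and $\ln(1+1/k)\ge1/k-1/k^2$. Taking logarithms gives $\rho\le\rho_0/(1-2/k)$, and Theorem 5 completes the proof. ∎

**Proof of Theorem 7.** The running time was bounded in Section 6. Let $Y$ be the final set of recorded nodes, and put $\Gamma=-\log Q(y|_Y)$. Let $q_x$ be the conditional probability of the true label when $x$ is presented. The chain rule gives
$$\Gamma=\sum_{x\in Y}\log(1/q_x)\ge|Y|\log(5/4)\ge|Y|/4 .$$

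Neither version errs on an unrecorded node, because there $q_x\ge\frac45$. A deterministic mistake requires $q_x\le\frac12$, so $m\le\Gamma$. The randomized version errs with probability $\frac12-\frac14\log\frac{q_x}{1-q_x}$, clipped to $[0,1]$. This is at most $\frac12\log(1/q_x)$, because $q_x(1-q_x)\le\frac14$. So $\mathbb E\,m\le\frac12\mathbb E\,\Gamma$, and it suffices to bound $\Gamma$ for every order.

Let $F$ be a forest stored with parameter $k$. The paths from $Y$ to the roots of $F$ contain at most $h|Y|$ links. Requiring agreement with $y$ on all these paths, and using $-\log(1-x)\le2x$ for $0\le x\le\frac12$, we get
$$-\log Q_F(y|_Y)\le\operatorname{roots}(F)+\Phi_F(y)\log(kh)+2|Y|/k .$$
If $Q$ has $\nu$ components, then $Q\ge Q_F/\nu$. Since $|Y|\le4\Gamma$, it follows that
$$(1-8/k)\,\Gamma\le\log\nu+\operatorname{roots}(F)+\Phi_F(y)\log(kh). \tag{11}$$
For SFA, $\log\nu=O(\log n)$.

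If $y$ is constant, then $\Gamma\le1+\log\nu$ and we are done. Otherwise let $e$ be its costliest $\phi$-edge, so that $c_e\le\Phi(y)\le|E|c_e$. Some $K'\in\mathcal K$ then satisfies $K'\le\Phi(y)\le(1+1/n)K'$. Average (11) over the forests of Lemma 6 for $K'$ and $k$. Since $L(\cdot)$ and $\mathcal E(\cdot)$ are nondecreasing and $K'\le K$,
$$\Gamma\le\bigl(1+O(1/k)\bigr)L+O(k\mathcal E)$$
for every allowed $k$.

Take $k=\max\{20,\lceil\sqrt{L/\mathcal E}\,\rceil\}$. This value is allowed because $L/\mathcal E\le\log(n+1)/\log\log n$. It gives $\Gamma\le L+O(\sqrt{L\mathcal E}+\mathcal E)$. ∎

**Proof of Corollary 8.** Let $S$ be shattered by the labelings with $\mathbb E\,\Phi_T(y)\le K$. Choose a uniformly random sign pattern on $S$, and extend it to such a labeling $y$.

For a fixed spanning tree $T$, list $S$ in the order of first visits of a depth-first traversal. The traversal uses each edge twice, so the list has at most $2\Phi_T(y)$ sign changes, as observed in [15]. The expected number of sign changes is $(|S|-1)/2$. Averaging over $T$ gives $|S|\le4K+1$.

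The mistake bounds follow from Theorem 7 and the inequality $C\sqrt{L\mathcal E}\le\varepsilon L+C^2\mathcal E/(4\varepsilon)$, valid for every $C>0$. ∎

**Proof of Corollary 9.** For each allowed $k$, run the packing for $K$ and $k$. Let $\nu$ be the number of stored forests, and compute
$$\widehat L_k=\frac{\log\nu+\rho\log(2kh)}{1-8/k}.$$
Consider the deterministic predictor whose prior is the uniform mixture of $Q_F$ over these forests. By (11) and Lemma 6, it makes at most $\widehat L_k$ mistakes whenever $\Phi(y)\le K$. Hence $\widehat L_k\ge L$. By Lemma 6 and the choice of $k$ in the proof of Theorem 7, $\min_k\widehat L_k\le L+O(\sqrt{L\mathcal E}+\mathcal E)$. ∎
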